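# White Probing in Adaptive LQR: The Worst-Case Long-Run Loss of the Inverse-Hessian Shape Is of Order $n+m$

Claude

*Autonomous unpublished manuscript*

**Abstract.** KL-regularized policy iteration (KLPI) [1] controls an unknown linear plant with $n$ states and $m$ inputs, and its probing covariance approaches a multiple of the inverse input Hessian. In simulations at equal probing cost, this shape usually made the cost of gain errors smaller than isotropic probing did, and [1] leaves open when a shape helps or hurts. We answer this question for long runs with white Gaussian probing at a fixed budget. After a long enough offline phase, the summed gain-error cost is, with high probability, asymptotic to an explicit constant times $\log T$. We prove that on every controllable plant and at every budget, no probing covariance lowers KLPI's constant by more than a factor $m+O(n)$. The hidden numerical constant is large, but it depends on no property of the plant. The proof rests on a lower bound, in terms of Hankel norms, that holds for every probing covariance. For $n\ge3$, $m\ge2$ and any ratio of budget to optimal cost, we construct delay lines on which isotropic probing beats KLPI by a factor arbitrarily close to $n+m-2$. Every design based only on the input Hessian and the budget loses at least as much on some plant.

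## I. Introduction

An adaptive linear quadratic regulator (LQR) that probes its plant pays in two ways. It pays for the probing, and it pays for applying a gain that is not yet optimal. When the first cost is fixed by a budget, the designer can still choose the shape of the probing covariance, that is, the covariance up to a positive factor.

Policy-gradient adaptive control (PGAC) [2] does not prescribe this shape. Bhole et al. [1] derive one from a KL-regularized policy improvement, and their method, KLPI, probes in the limit with a multiple of the inverse input Hessian. They compare it with isotropic probing through the summed gain-error cost. KLPI wins on nearly all of their plants and loses slightly on one. They leave to future work a model that predicts the outcome.

The difficulty is that probing improves the plant estimate and also enlarges the state on which the gain error acts. Both effects pass through Lyapunov equations, whose solutions can be arbitrarily ill conditioned. One might therefore expect that a shape based on the input Hessian alone can be arbitrarily far from the best shape. We show that its loss is bounded in terms of the dimensions only, and we determine the order of the worst case.

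**Related work:** Wang and Janson [3] derive limit laws for certainty-equivalent control with isotropic probing. Wagenmaker et al. [4] express the excess cost of a gain learned offline as the trace of a Hessian times an inverse information matrix. They optimize this trace for each plant, and they show that exploration that ignores the task can be arbitrarily worse. Our long-run constant has the same form, except that the probing also enters the Hessian. The lower bounds of [5], [6] on regret and of [7] on offline learning use the derivative of the optimal gain, as we do. Gradina [8] finds sharp constants for the timing of the probing in a model without state dynamics. To our knowledge, no earlier work bounds the loss of a probing shape uniformly over plants and budgets. Our proof uses three classical tools: the cross Gramian [9], the unitary dilation of a contraction [10], and a square-function estimate of the kind studied by McIntosh [11].

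**Contributions:** All results concern white Gaussian probing on controllable plants.

(i) We compute the long-run gain-error cost of KLPI and of PGAC's Gauss–Newton step after a long offline phase (Theorem 1). KLPI's shape becomes optimal as the budget tends to zero (Proposition 1).

(ii) We prove a lower bound on this cost that holds for every probing covariance, however large (Theorem 2).

(iii) We deduce that no covariance within the budget beats KLPI's by more than a factor $m+O(n)$ (Theorem 3).

(iv) For $n\ge3$ and $m\ge2$, we show that the factor $n+m-2$ can be approached, against KLPI and against every design that uses only the input Hessian and the budget (Theorem 4 and Corollary 1).

**Organization:** Section II describes the adaptive loop, and Section III computes its long-run cost. Section IV bounds what another shape can gain, Section V gives the example, and Section VI concludes.

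**Notation:** $\|\cdot\|$ is the spectral norm, $\|\cdot\|_{\rm HS}$ the Frobenius norm and $\rho(\cdot)$ the spectral radius. A matrix is Schur if its spectral radius is below one, and a contraction if its norm is at most one. The unit coordinate vectors are $e_l$.

## II. The adaptive loop and the compared quantity

This section recalls the methods of [1] and the cost by which they are compared there.

**Plant and cost:** The state evolves as
$$X_{t+1}=AX_t+BU_t+W_t,\qquad X_t\in\mathbb R^n,\quad U_t\in\mathbb R^m,$$
with independent $W_t\sim\mathcal N(0,\Sigma_W)$ and stage cost $x^\top Qx+u^\top Ru$. A *plant* is a tuple $(A,B,Q,R,\Sigma_W)$ with $(A,B)$ controllable and $Q,R,\Sigma_W\succ0$.

For a stabilizing gain $K$, let $A_K:=A+BK$ and let $P_K$ solve $P_K=Q+K^\top RK+A_K^\top P_KA_K$. The input Hessian and the slope of $K$ are
$$S_K:=R+B^\top P_KB,\qquad E_K:=RK+B^\top P_KA_K.$$
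We write $L$, $P$, $S$ for $A_K$, $P_K$, $S_K$ at the optimal gain $K^\star$, and $C^\star:=\operatorname{Tr}(P\Sigma_W)$. Under $K^\star$ and white probing of covariance $\Psi\succeq0$, the stationary state covariance solves
$$\Sigma_\Psi=\Sigma_W+B\Psi B^\top+L\Sigma_\Psi L^\top. \tag{1}$$

**Adaptive loop:** Fix $\alpha\in(0,1)$ and a *probing rule* $\Lambda$, which is a locally Lipschitz map from positive definite matrices to positive definite matrices. With independent $\xi_t\sim\mathcal N(0,I)$, the controller applies
$$U_t=K_tX_t+\Omega_t,\qquad \Omega_t=\Psi_t^{1/2}\xi_t,\qquad \Psi_t=\Lambda(H_t).$$
It then forms the least-squares estimate $\hat\Theta_{t+1}$ of $\Theta:=[B\ A]$, computes the input Hessian $\hat S_t$ and slope $\hat E_t$ of $K_t$ on this estimate, and sets
$$K_{t+1}=K_t-H_{t+1}^{-1}\hat E_t,\qquad
H_{t+1}=\begin{cases}\alpha H_t+\hat S_t&\text{(KLPI)},\\ \hat S_t/(1-\alpha)&\text{(PGAC)}.\end{cases} \tag{2}$$
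The update is defined when $K_t$ stabilizes the estimate.

**Start:** From a fixed $X_0$, the first $t_0$ samples use a fixed stabilizing gain and a fixed positive definite probing covariance. Then $K_{t_0}$ is the optimal gain of $\hat\Theta_{t_0}$, and $(1-\alpha)H_{t_0}$ is its input Hessian on that estimate.

**The compared quantity:** By [1, Proposition 5], the regret consists of a boundary term and the expected sums of the probing cost $\operatorname{Tr}(S\Psi_t)$ and of the gain-error cost
$$\mathcal E_t:=\|S^{1/2}(K_t-K^\star)X_t\|^2.$$
As in [1], we fix a probing budget $c>0$ and compare the sums of $\mathcal E_t$.

The *limit covariance* of a rule is $\Psi:=\Lambda(S/(1-\alpha))$. KLPI's rule is $\Lambda(H)=\frac\tau2H^{-1}$ with $\tau=2c/(m(1-\alpha))$. Its limit covariance and the isotropic covariance of the same cost are
$$\Psi_{\rm KL}:=\frac cmS^{-1},\qquad \Psi_{\rm iso}:=\frac{c}{\operatorname{Tr}S}I.$$
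A rule may depend on the true plant. Thus every constant covariance is allowed, and so is the normalized rule $c\Lambda/\operatorname{Tr}(S\Lambda)$, which pays exactly $c$ at every sample.

## III. The long-run gain-error cost

This section reduces the comparison of shapes to an explicit function of the limit covariance.

Let $b_1,\dots,b_m$ be the columns of $BS^{-1/2}$ and $w_1,\dots,w_n$ those of $\Sigma_W^{1/2}$. Put $p_j:=Pw_j$, $d_j:=L^\top p_j$ and
$$h_{ij}:=p_j^\top b_i,\qquad F_{ij}:=\sum_{q\ge0}(d_j^\top L^qb_i)L^q,\qquad G_{ij}:=\sum_{q\ge0}L^qb_id_j^\top L^q,$$
$$M_{ij}:=h_{ij}I+(F_{ij}+G_{ij})L. \tag{3}$$
The matrix $G_{ij}$ is the cross Gramian of the single-input, single-output system $(L,b_i,d_j^\top)$, and $\rho(G_{ij})$ is the Hankel norm of that system. For $\Psi\succ0$, define $\Gamma:=\Gamma_B+\Gamma_L$ by
$$\Gamma_B(\Psi):=\operatorname{Tr}(S^{-1}\Psi^{-1})\sum_jd_j^\top\Sigma_\Psi d_j,\qquad
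\Gamma_L(\Psi):=\sum_{i,j}\operatorname{Tr}\big(M_{ij}^\top\Sigma_\Psi^{-1}M_{ij}\Sigma_\Psi\big). \tag{4}$$
The two terms come from the errors in the estimates of $B$ and of $L$. Since $M_{ij}$ is bilinear in $(b_i,p_j)$, the function $\Gamma$ depends on these vectors only through $BS^{-1}B^\top$ and $P\Sigma_WP$. It is invariant under changes of the state and input coordinates.

**Theorem 1 (Long-run cost).** *Consider either update in (2), with a rule whose limit covariance is $\Psi$. With probability tending to one as $t_0\to\infty$, every update is defined and*
$$\lim_{T\to\infty}\frac1{\log T}\sum_{t=t_0}^{T}\mathcal E_t=\Gamma(\Psi).$$

*Proof.* See Appendix A. The proof linearizes the gain in the estimation error and couples the loop with a stationary one. ∎

The limit depends neither on $\alpha$ nor on the averaging of input Hessians. This agrees with the small effect of the averaging observed in [1]. Theorem 2 below shows that $\Gamma$ is positive, so the ratio of the summed gain-error costs of the two shapes tends to
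$$r_\infty:=\Gamma(\Psi_{\rm KL})/\Gamma(\Psi_{\rm iso}).$$
KLPI's shape helps in the long run when $r_\infty<1$ and hurts when $r_\infty>1$. To compare a covariance with all others of its cost, we define its *loss*
$$\ell(\Psi):=\sup\big\{\Gamma(\Psi)/\Gamma(\Psi'):\ \Psi'\succ0,\ \operatorname{Tr}(S\Psi')=\operatorname{Tr}(S\Psi)\big\}.$$

**Proposition 1 (Small budgets).** *Let $\chi:=\lambda_{\max}(\Sigma_W^{-1}BS^{-1}B^\top)$. Then $\ell(\Psi_{\rm KL})\le(1+c\chi)^2$. If $L\ne0$, then*
$$r_\infty\to\frac{m^2}{\operatorname{Tr}S\,\operatorname{Tr}S^{-1}}\qquad\text{as }c\to0.$$

*Proof.* Every $\Psi$ of cost $c$ satisfies $\Psi\preceq cS^{-1}$, so $\Sigma_0\preceq\Sigma_\Psi\preceq(1+c\chi)\Sigma_0$. By the Cauchy–Schwarz inequality, $\operatorname{Tr}(S^{-1}\Psi^{-1})\ge m^2/c$, with equality at $\Psi_{\rm KL}$. Inserting these bounds into (4) proves the first claim.

As $c\to0$, the term $\Gamma_L$ stays bounded. For the two shapes, $c\Gamma_B$ tends to $m^2$ and to $\operatorname{Tr}S\operatorname{Tr}S^{-1}$ times the positive number $\sum_jd_j^\top\Sigma_0d_j$. ∎

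## IV. How much another shape can gain

This section gives a bound that remains finite when the probing dominates the process noise in some state directions, that is, when $c\chi$ is large.

The bound uses a quantity that depends neither on the probing nor on the state coordinates,
$$\underline\Gamma:=\sum_{i,j}\mu_{ij}^2,\qquad \mu_{ij}:=\max\{|h_{ij}|,\rho(F_{ij}),\rho(G_{ij})\}.$$
It is positive because $B\ne0$ and the $p_j$ form a basis. Let $C_0:=7\cdot10^5$.

**Theorem 2 (Lower bound for every covariance).** *For every plant and every $\Psi\succ0$,*
$$\Gamma(\Psi)\ge\underline\Gamma/C_0.$$

*Proof.* See Appendix C. ∎

The obstacle to this bound is that $F_{ij}$ and $G_{ij}$ enter (3) only through their sum, so they might nearly cancel. By (1), however, $L$ is a contraction in the coordinates in which $\Sigma_\Psi=I$. Lemma 4 shows that for a contraction the cancellation is limited, with a constant that is independent of the dimension and of the stability margin.

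**Theorem 3 (Loss of KLPI's shape).** *For every plant, every budget $c>0$ and every $\Psi\succ0$ with $\operatorname{Tr}(S\Psi)\le c$,*
$$\Gamma(\Psi_{\rm KL})\le m\,\Gamma(\Psi)+12n\,\underline\Gamma\le(m+12C_0n)\,\Gamma(\Psi).$$

*Proof.* See Appendix C. The proof splits the state covariance into the parts driven by the noise and by the probing. KLPI's shape weights the inputs exactly as the gain-error cost does, which lets us bound the contribution of the second part to $\Gamma_L$ by $12n\underline\Gamma$. ∎

## V. A delay line on which the shape hurts

This section shows that both dimensions are needed in Theorem 3. For $S,\Psi\succ0$, let
$$\omega(S,\Psi):=\lambda_{\max}(S\Psi)\operatorname{Tr}\big((S\Psi)^{-1}\big).$$
Then $\omega\ge m$, with equality exactly when $\Psi$ is a multiple of $S^{-1}$.

**Theorem 4 (Example).** *Let $n\ge3$, $m\ge2$, $\bar c>0$ and $\epsilon>0$.*

*(a) For all $m\times m$ matrices $S,\Psi\succ0$, there is a plant with optimal input Hessian $S$ and $\operatorname{Tr}(S\Psi)=\bar c\,C^\star$ on which*
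$$\ell(\Psi)\ge n-2+\omega(S,\Psi)-\epsilon.$$

*(b) There is a nonempty open set of plants on which, at the budget $c=\bar c\,C^\star$,*
$$r_\infty\ge n+m-2-\epsilon.$$

*Proof.* See Appendix D. ∎

In the example, the first input feeds a delay line and the other inputs are idle. The process noise grows quickly along the line. Least squares finds a spurious effect of state $l+1$ on state $2$, and the controller tries to cancel it one sample ahead, using state $l$. If $v_l$ is the variance of state $l$, this error costs a multiple of $v_l/v_{l+1}$.

KLPI's probing fills the line and makes $n-2$ of these ratios close to one. The competing covariance probes the line only lightly, so the ratios stay small. It spends the rest of the budget on the idle inputs, which removes almost all of their $m-1$ shares of $\Gamma_B$.

Call a design *Hessian-based* if it assigns to each pair $(S,c)$ a covariance $\Psi\succ0$ of cost $c$. Both $\Psi_{\rm KL}$ and $\Psi_{\rm iso}$ are of this kind.

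**Corollary 1 (Worst-case loss).** *Fix $n\ge3$, $m\ge2$ and $\bar c>0$, and take worst cases over all plants at the budget $c=\bar c\,C^\star$.*

*(a) The worst-case loss of $\Psi_{\rm KL}$ lies between $n+m-2$ and $m+12C_0n$.*

*(b) Every Hessian-based design has worst-case loss at least $n+m-2$. Its worst-case loss is finite if and only if $\lambda_{\max}(S\Psi)/\lambda_{\min}(S\Psi)$ is bounded over all $(S,c)$.*

*Proof.* The number $\omega$ is at least $m$, and it is also at least the ratio in (b). Theorems 3 and 4 therefore give every claim except the sufficiency in (b).

For the sufficiency, let $\lambda_1\le1\le\lambda_2$ be the extreme eigenvalues of $\frac mcS\Psi$. Then $\lambda_1\Psi_{\rm KL}\preceq\Psi\preceq\lambda_2\Psi_{\rm KL}$, and the state covariances satisfy the same inequalities. Hence $\Gamma(\Psi)\le(\lambda_2/\lambda_1)\Gamma(\Psi_{\rm KL})$ by (4), and Theorem 3 applies. ∎

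In particular, the worst-case loss of isotropic probing is infinite.

## VI. Conclusion

For white Gaussian probing at a fixed budget, the function $\Gamma$ decides which shape has the smaller long-run gain-error cost. A designer who knows the plant can improve on KLPI's shape by at most a factor of order $n+m$. For $n\ge3$ and $m\ge2$ this order is attained, and no Hessian-based design has a better worst-case order.

The constant $C_0$ is not optimized, and the example uses widely separated scales. Our results are asymptotic in $T$, so they do not describe runs in which the offline data still dominate the estimate. They also do not cover probing that is correlated in time or whose covariance does not converge. The exact coefficient of $n$ in the worst-case loss remains open.

## Overview of the Appendices

Appendix A proves Theorem 1 and contains all the probability in the paper. Appendix B proves three lemmas about a contraction and combines them into the inequality that limits cancellation (Lemma 4). Appendix C derives Theorem 2 from Lemma 4, and Theorem 3 from Theorem 2 and Lemma 1. Appendix D evaluates (4) on the delay line.

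## Appendix A. Proof of Theorem 1

We use two standard facts.

**Fact 1 (Martingales [12], [13, Theorem 2.18]).** *Let $\mathcal M_t$ be a square-integrable martingale with $\mathcal M_0=0$ and increments $\zeta_s$.*

*(a) If $\mathbb E\|\zeta_s\|^2\le v$ for all $s$, then $\mathbb P(\sup_{t\ge t_1}t^{-3/4}\|\mathcal M_t\|>1)=O(vt_1^{-1/2})$.*

*(b) For $x>0$, $\mathcal M_t=o(t^x)$ almost surely on the event $\sum_{s\ge1}s^{-2x}\mathbb E[\|\zeta_s\|^2\mid\text{past}]<\infty$.*

**Fact 2 (Gaussian polynomials [14, Theorem 5.10]).** *For $2\le p<\infty$, the $L^p$ norm of a polynomial in jointly Gaussian variables is at most its $L^2$ norm times a constant that depends only on $p$ and the degree.*

Let $Z_t:=[U_t;X_t]$, $\Phi_t:=\frac1t\sum_{s<t}Z_sZ_s^\top$, $H^\star:=S/(1-\alpha)$ and
$$\Delta_t:=\hat\Theta_t-\Theta=\frac1t\sum_{s<t}W_sZ_s^\top\Phi_t^{-1},\qquad \delta_t:=\|K_t-K^\star\|+\|H_t-H^\star\|.$$

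**Linearization:** For $\Delta=[\Delta_B\ \Delta_A]$, put $\Delta_L:=\Delta_A+\Delta_BK^\star$. The derivative of the slope of $K^\star$ with respect to the plant is
$$\mathcal D(\Delta):=\Delta_B^\top PL+B^\top(P\Delta_L+\Delta_PL),\qquad
\Delta_P:=\sum_{q\ge0}(L^q)^\top(\Delta_L^\top PL+L^\top P\Delta_L)L^q. \tag{5}$$
At $K^\star$, both $E_K$ and the derivative of $P_K$ in $K$ vanish. For small $\delta_t$ and $\Delta_{t+1}$, the update is therefore defined, and
$$\begin{aligned}
\hat S_t&=S+O(\delta_t^2+\|\Delta_{t+1}\|),\\
\hat E_t&=S(K_t-K^\star)+\mathcal D(\Delta_{t+1})+O(\delta_t^2+\|\Delta_{t+1}\|^2).
\end{aligned} \tag{6}$$
Inserting (6) into (2) gives constants $\bar\delta,C_1>0$ such that
$$\delta_{t+1}\le\tfrac{1+\alpha}2\delta_t+C_1\|\Delta_{t+1}\|\qquad\text{whenever }\delta_t,\|\Delta_{t+1}\|\le\bar\delta. \tag{7}$$
We decrease $\bar\delta$ so that all $A_K$ with $\|K-K^\star\|\le\bar\delta$ shrink the norm $\|P^{1/2}x\|$ by a common factor below one.

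**The loop stays near the optimum:** Consider an auxiliary loop that switches permanently to $(K^\star,H^\star)$ at the first $t\ge t_0$ at which $(K_t,H_t)$ is undefined or $\delta_t>\bar\delta$. This loop is uniformly exponentially stable, and its probing covariances lie between two positive multiples of $I$. Its $Z_t$ thus have fourth moments bounded uniformly in $t$ and $t_0$.

Apply Fact 1(a) to the martingales with increments
$$W_sZ_s^\top,\qquad \Omega_s[K_sX_s;X_s]^\top,\qquad \Omega_s\Omega_s^\top-\Psi_s,\qquad W_sW_s^\top-\Sigma_W.$$
On an event $\mathcal G$ of probability $1-O(t_0^{-1/2})$, all four have norm at most $t^{3/4}$ for every $t\ge t_0-1$.

On $\mathcal G$, stability gives $\frac1t\sum_{s<t}\|X_s\|^2=O(1)$. Expanding $X_{s+1}=\Theta Z_s+W_s$ gives $\frac1t\sum_{s<t}X_sX_s^\top\succeq\Sigma_W-O(t^{-1/4})I$. Hence, for large $t_0$ and every unit vector $v=[v_u;v_x]$,
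$$v^\top\Phi_tv\ge c_1\|v_u\|^2+\max\{0,c_2\|v_x\|-c_3\|v_u\|\}^2-O(t^{-1/4})\ge c_4,$$
with positive constants independent of $t$ and $t_0$. It follows that $\|\Delta_t\|\le t^{-1/4}/c_4$ for all $t\ge t_0$.

For large $t_0$, continuity gives $\delta_{t_0}\le\bar\delta$, and induction with (7) shows that the switch never occurs on $\mathcal G$. The two loops therefore agree on $\mathcal G$.

**The gain follows the estimate:** Write $\tilde O(t^x)$ for a quantity that, almost surely on $\mathcal G$, is $O(t^{x'})$ for every $x'>x$. Gaussian tails and stability give $Z_t=\tilde O(1)$. Fact 1(b) gives $\Delta_t=\tilde O(t^{-1/2})$, and then (7) gives $\delta_t=\tilde O(t^{-1/2})$. Moreover,
$$\Delta_{t+1}-\Delta_t=\tfrac1{t+1}(W_t-\Delta_tZ_t)Z_t^\top\Phi_{t+1}^{-1}=\tilde O(t^{-1}).$$
By (2) and (6), the matrix $J_t:=K_t-K^\star+S^{-1}\mathcal D(\Delta_t)$ satisfies $J_{t+1}=\alpha J_t+\tilde O(t^{-1})$. Thus $J_t=\tilde O(t^{-1})$.

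**A stationary loop:** Extend the noises independently to negative times, and put
$$\Omega^0_t:=\Psi^{1/2}\xi_t,\qquad X^0_t:=\sum_{q\ge0}L^q(B\Omega^0_{t-1-q}+W_{t-1-q}),\qquad Z_t^0:=[K^\star X_t^0+\Omega_t^0;X_t^0].$$
Let $\Phi$ be the covariance of $Z_t^0$. Both $K_t-K^\star$ and $\Psi_t-\Psi$ are $\tilde O(t^{-1/2})$, so stability gives $Z_t-Z_t^0=\tilde O(t^{-1/2})$. By Fact 1(b), $\sum_{s<t}W_s(Z_s-Z_s^0)^\top=\tilde O(1)$.

The sample covariance of $Z^0$ differs from $\Phi$ by $O(t^{-1/2})$ in $L^2$. Fact 2 and the Borel–Cantelli lemma then give $\Phi_t=\Phi+\tilde O(t^{-1/2})$. Therefore
$$\Delta_t=t^{-1/2}\Delta_t^0+\tilde O(t^{-1}),\qquad \Delta_t^0:=t^{-1/2}\sum_{0\le s<t}W_s(Z_s^0)^\top\Phi^{-1},$$
and
$$\mathcal E_t=V_t/t+\tilde O(t^{-3/2}),\qquad V_t:=\|S^{-1/2}\mathcal D(\Delta_t^0)X_t^0\|^2. \tag{8}$$
The error in (8) is summable. By Fact 2, $\Delta_t^0$ and $X_t^0$ are bounded in every $L^p$.

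**The mean of $V_t$:** The vector $[\Omega_s^0;X_s^0]$ has covariance $\operatorname{diag}(\Psi,\Sigma_\Psi)$. For $\Delta=\Delta_t^0$ we can thus write $\Delta_B=\sum_jw_jf_j^\top$ and $\Delta_L=\sum_jw_jg_j^\top$. Here all $f_j$, $g_j$ are centred and mutually uncorrelated, with covariances $\Psi^{-1}$ and $\Sigma_\Psi^{-1}$ respectively. By (5), row $i$ of $S^{-1/2}\mathcal D(\Delta)$ is
$$\sum_j\Big[(f_j^\top S^{-1/2}e_i)\,d_j^\top+\sum_{q\ge0}(p_j^\top L^qb_i)\,g_j^\top L^q+\sum_{q\ge0}(g_j^\top L^qb_i)\,p_j^\top L^{q+2}\Big].$$
The two inner sums add up to $g_j^\top M_{ij}$. If $X_t^0$ were independent of $\Delta_t^0$, the mean of $V_t$ would therefore be exactly $\Gamma(\Psi)$.

Delete from $\Delta_t^0$ the terms with $s\ge t-\sqrt t$, and delete from $X_t^0$ the noises before time $t-\sqrt t$. This makes the two independent and changes each by $o(1)$ in every $L^p$. Hence $\mathbb EV_t\to\Gamma(\Psi)$.

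**The strong law:** For $1\le s\le t$, set all noises before time $s$ to zero. In every $L^p$, this changes $\Delta_t^0$ by $O(\sqrt{s/t})$. It changes $X_t^0$ by an amount geometric in $t-s$, which is also $O(\sqrt{s/t})$. The modified $V_t$ is independent of $V_s$, so $|\operatorname{Cov}(V_s,V_t)|=O(\sqrt{s/t})$.

Consequently $\sum_{t\le T}V_t/t$ has mean $(\Gamma(\Psi)+o(1))\log T$ and variance $O(\log T)$. By Chebyshev's inequality and the Borel–Cantelli lemma, its ratio to $\log T$ tends to $\Gamma(\Psi)$ almost surely along $T=\lceil e^{q^2}\rceil$. The sum is nondecreasing, so the limit holds along all $T$. With (8), this proves the theorem. ∎

## Appendix B. Inequalities for a contraction

In this appendix, $L$ is any real $n\times n$ Schur contraction and $b,d\in\mathbb R^n$. Put
$$k_q:=d^\top L^qb,\qquad k(z):=\sum_{q\ge0}k_qz^q,\qquad F:=k(L),\qquad G:=\sum_{q\ge0}L^qbd^\top L^q,$$
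$$N:=F+G,\qquad \eta:=\max\{\|N\|,\|b\|\|d\|\}.$$
The function $k(z)=d^\top(I-zL)^{-1}b$ is analytic near the closed unit disc.

Let $\mathcal C$ have the columns $L^qb$ and $\mathcal O$ the rows $d^\top L^q$, for $q\ge0$. Then $G=\mathcal C\mathcal O$ has the same nonzero eigenvalues as the symmetric Hankel matrix $\mathcal O\mathcal C=(k_{q+s})_{q,s\ge0}$. This gives the classical identity [9]
$$\sigma:=\|\mathcal O\mathcal C\|=\rho(G). \tag{9}$$

**Lemma 1 (Dilation bounds).** *$\|F\|^2\le\|F^2\|+\sigma^2$ and $\|F\|_{\rm HS}^2\le n(\rho(F)^2+\sigma^2)$.*

*Proof.* We use the unitary dilation [10]. Let $D:=(I-L^*L)^{1/2}$, and define $\mathcal J:\mathbb C^n\to\ell^2(\mathbb Z;\mathbb C^n)$ by $(\mathcal Jx)_q:=DL^qx$ for $q\ge0$ and zero for $q<0$. By telescoping, $\mathcal J$ is an isometry. Let $\mathcal U$ be the unitary shift $(\mathcal Uf)_q=f_{q+1}$.

On the indices $q\ge0$, the sequence $k(\mathcal U)\mathcal Jx$ equals $\mathcal JFx$. At the index $-1-q$ it equals $\sum_{s\ge0}k_{q+s+1}(\mathcal Jx)_s$. The matrix $(k_{q+s+1})$ is a submatrix of $\mathcal O\mathcal C$, so
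$$\|Fx\|^2\le\|k(\mathcal U)\mathcal Jx\|^2\le\|Fx\|^2+\sigma^2\|x\|^2. \tag{10}$$
Since $k(\mathcal U)$ is normal, every unit vector $x$ satisfies
$$\|Fx\|^2=\langle\mathcal Jx,k(\mathcal U)^*\mathcal JFx\rangle\le\|k(\mathcal U)\mathcal JFx\|\le\big(\|F^2\|^2+\sigma^2\|F\|^2\big)^{1/2}.$$
Thus $\|F\|^4\le\|F^2\|^2+\sigma^2\|F\|^2\le(\|F^2\|+\sigma^2)\|F\|^2$, which proves the first bound.

For the second, take an orthonormal basis of $\mathbb C^n$ in which $L$ is triangular. A basis vector $x$ with diagonal entry $\lambda$ satisfies $\langle\mathcal U^q\mathcal Jx,\mathcal Jx\rangle=\langle L^qx,x\rangle=\lambda^q$ for $q\ge0$. These numbers determine $\|k(\mathcal U)\mathcal Jx\|$, so this norm is the same as for the $1\times1$ contraction $\lambda$ with the same function $k$. The derivation of (10) applies to that contraction as well, and gives $\|Fx\|^2\le|k(\lambda)|^2+\sigma^2$. Summing over the basis proves the bound. ∎

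**Lemma 2 (Real values).** *For $-1<a<1$,*
$$|k(a)|+(1-a^2)|k'(a)|\le6\eta.$$

*Proof.* If $\eta=0$ then $k=0$, so assume $\eta>0$. We first bound the points at which the Nyquist curve of $k$ meets the real axis.

Let $|z|=1$ and suppose that $k(z)=\beta$ is real. Put $y^\top:=\sum_{q\ge0}(z^q+\bar z^q)d^\top L^q$, so that $y^\top b=2\beta$ and $(y-d)^\top=\sum_{q\in\mathbb Z}z^qd^\top L^{|q|}$. With $k_q:=0$ for $q<0$, the definitions of $F$ and $G$ give
$$d^\top L^{|q|}N=\sum_{s\ge0}(k_{s-q}+k_{s+q})\,d^\top L^s.$$
Since $\sum_{q\in\mathbb Z}z^q(k_{s-q}+k_{s+q})=z^sk(\bar z)+\bar z^sk(z)=\beta(z^s+\bar z^s)$, we obtain
$$(y-d)^\top N=\beta y^\top.$$
If $|\beta|\ge\frac32\eta$, this identity gives $\|y\|\le2\|d\|$. Then $|\beta|=\frac12|y^\top b|\le\eta$, a contradiction. So $|\beta|<\frac32\eta$.

Among the real values of $k$ on the closed disc, one of largest modulus is attained on the circle. This follows from the open mapping theorem, and it is trivial if $k$ is constant. Hence $k$ takes no real value of modulus at least $\frac32\eta$ in the disc.

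Choose the sign for which $\pm k(a)=-|k(a)|$. The function $\frac32\eta\pm k$ avoids $(-\infty,0]$, so it has an analytic square root $f$ with positive real part. The Schwarz–Pick lemma gives $(1-a^2)|f'(a)|\le2f(a)$. Therefore $(1-a^2)|k'(a)|\le4f(a)^2=6\eta-4|k(a)|$. ∎

For $-1<a<1$, let $L_a:=(L-aI)(I-aL)^{-1}$ and $\Pi_a:=I-L_a^2$. Each $L_a$ is a contraction, because
$$\|(L-aI)x\|^2-\|(I-aL)x\|^2=(1-a^2)(\|Lx\|^2-\|x\|^2)\le0.$$
The next lemma is an elementary case of the estimates of [11].

**Lemma 3 (Square function).** *If a real matrix $Y$ commutes with $L$, then $\|Y\|\le\frac{35}8\sup_a\|\Pi_a^2Y\|$.*

*Proof.* Put $a=\tanh u$. Then $dL_a/du=-\Pi_a$, and $L_a$ runs from $I$ to $-I$ as $u$ runs over $\mathbb R$. For $y:=(I+L_a)x$, the contraction property gives
$$-\tfrac d{du}\|y\|^2=2\langle y,(I-L_a)y\rangle\ge\|(I-L_a)y\|^2=\|\Pi_ax\|^2.$$
Hence $\int\|\Pi_ax\|^2du\le4\|x\|^2$, and the same holds for $\Pi_a^\top$. All $L_a$ commute, so
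$$\int\Pi_a^4\,du=\int_{-1}^1(1-s^2)^3ds\;I=\tfrac{32}{35}I.$$
For unit vectors $x$ and $x'$, the Cauchy–Schwarz inequality now gives
$$\tfrac{32}{35}|\langle Yx,x'\rangle|=\Big|\int\langle\Pi_a^2Y\,\Pi_ax,\Pi_a^\top x'\rangle\,du\Big|\le4\sup_a\|\Pi_a^2Y\|.\qquad∎$$

**Lemma 4 (Limited cancellation).** *For every real Schur contraction $L$ and all $b,d$,*
$$\max\{\|F\|,\|G\|\}\le180\max\{\|F+G\|,\|b\|\|d\|\}.$$

*Proof.* Let $\gamma$ be the left side. We show that $\Pi_aF$ is close to a matrix of rank at most one with small trace. This bounds $F^2$, and Lemma 1 then bounds $F$.

Since $G-LGL=bd^\top$,
$$G_a:=G-L_aGL_a=(1-a^2)(I-aL)^{-1}bd^\top(I-aL)^{-1}.$$
This matrix has rank at most one, so $G_a^2=(\operatorname{Tr}G_a)G_a$. Its trace is $(1-a^2)(k(a)+ak'(a))$, which has modulus at most $6\eta$ by Lemma 2.

Put $N_a:=N-L_aNL_a$. Because $F$ commutes with $L_a$, we have $\Pi_aF=N_a-G_a$, and hence
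$$\Pi_a^2F^2=(\Pi_aF)N_a-N_aG_a+(\operatorname{Tr}G_a)G_a.$$
With $\|N_a\|\le2\eta$ and $\|\Pi_aF\|,\|G_a\|\le2\gamma$, the right side has norm at most $20\eta\gamma$. Lemma 3 gives $\|F^2\|\le87.5\,\eta\gamma$.

Next, $G^2-F^2=GN-NF$, so (9) gives $\sigma^2\le\|G^2\|\le89.5\,\eta\gamma$. By Lemma 1, $\|F\|^2\le177\,\eta\gamma$.

Finally, $\|F\|\ge\gamma-\eta$. If $\gamma>\eta$, then $(\gamma-\eta)^2\le177\,\eta\gamma$, which implies $\gamma\le179\,\eta$. ∎

## Appendix C. Proofs of Section IV

Under a change of state coordinates $x\mapsto Vx$, we replace $b_i$ by $Vb_i$ and $p_j$ by $V^{-\top}p_j$. The matrices $L$, $F_{ij}$, $G_{ij}$ and $M_{ij}$ then change by similarity, so $\mu_{ij}$ and the terms of (4) are unchanged. Let $\mathcal C_i$ and $\mathcal O_j$ be the matrices of Appendix B for $b_i$ and $d_j$.

**Proof of Theorem 2:** We bound $\|F_{ij}+G_{ij}\|$ and $|h_{ij}|$ by the corresponding term of $\Gamma$, and then apply Lemma 4.

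Choose coordinates in which $\Sigma_\Psi=I$. By (1), $L$ is a contraction. Let $\theta_i$ be the $i$th diagonal entry of $S^{-1/2}\Psi^{-1}S^{-1/2}$. Then
$$\Gamma(\Psi)=\sum_{i,j}\epsilon_{ij}^2,\qquad \epsilon_{ij}^2:=\theta_i\|d_j\|^2+\|M_{ij}\|_{\rm HS}^2.$$
The Cauchy–Schwarz inequality gives $b_ib_i^\top\preceq\theta_iB\Psi B^\top$, so $\mathcal C_i\mathcal C_i^\top\preceq\theta_iI$. Fix $i,j$ and drop the indices. We have
$$\|M\|\le\epsilon,\qquad \|b\|\|d\|\le\|\mathcal C\|\|d\|\le\epsilon,\qquad NL=M-hI.$$

We first pass from $NL$ to $N$. The matrix $D_*:=(I-LL^\top)^{1/2}$ satisfies $\sum_qL^qD_*^2(L^q)^\top=I$. Consequently
$$\|FD_*\|\le\Big(\sum_qk_q^2\Big)^{1/2}=\|d^\top\mathcal C\|\le\epsilon,\qquad
\|GD_*\|\le\|\mathcal C\|\|\mathcal OD_*\|_{\rm HS}=\|\mathcal C\|\|d\|\le\epsilon.$$
Since $LL^\top+D_*^2=I$,
$$\|N\|^2\le\|NL\|^2+\|ND_*\|^2\le(|h|+\epsilon)^2+4\epsilon^2. \tag{11}$$

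Next we show that $|h|\le3\epsilon$. Suppose that $|h|>\epsilon$. Then $NL$ is invertible, and $L^{-1}=(NL)^{-1}N$ has norm at most $\|N\|/(|h|-\epsilon)$. From $h=d^\top L^{-1}b$ and (11),
$$|h|(|h|-\epsilon)\le\epsilon\|N\|\le\epsilon(|h|+3\epsilon).$$
This reads $(|h|-3\epsilon)(|h|+\epsilon)\le0$, which proves the claim.

Now (11) gives $\eta^2\le20\epsilon^2$. Spectral radii are at most norms, so Lemma 4 gives $\mu^2\le180^2\cdot20\,\epsilon^2\le C_0\epsilon^2$. Summing over $i$ and $j$ proves the theorem. ∎

**Proof of Theorem 3:** Let $\Xi:=\sum_i\mathcal C_i\mathcal C_i^\top$, which is positive definite by controllability. The state covariance under KLPI's shape is $\Sigma_{\rm KL}=\Sigma_0+\frac cm\Xi$.

We begin with $\Gamma_B$. The number $\theta:=\operatorname{Tr}(S^{-1}\Psi^{-1})$ satisfies $\theta\ge m^2/c$ and $\theta\Psi\succeq S^{-1}$. Hence
$$\theta\Sigma_\Psi\succeq\tfrac{m^2}c\Sigma_0+\Xi.$$
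For $\Psi_{\rm KL}$ the left side equals $\frac{m^2}c\Sigma_0+m\Xi$. Thus $\Gamma_B(\Psi_{\rm KL})\le m\Gamma_B(\Psi)$.

For $\Gamma_L$, note that $\Psi\preceq cS^{-1}=m\Psi_{\rm KL}$. Therefore
$$\Sigma_{\rm KL}^{-1}\preceq m\Sigma_\Psi^{-1},\qquad \Sigma_0\preceq\Sigma_\Psi,\qquad \tfrac cm\Sigma_{\rm KL}^{-1}\preceq\Xi^{-1}.$$
Split the last factor of $\Gamma_L(\Psi_{\rm KL})$ in (4) into $\Sigma_0$ and $\frac cm\Xi$. The three inequalities give
$$\Gamma_L(\Psi_{\rm KL})\le m\Gamma_L(\Psi)+\sum_{i,j}\operatorname{Tr}(M_{ij}^\top\Xi^{-1}M_{ij}\Xi). \tag{12}$$

To bound the last sum, choose coordinates in which $\Xi=I$. Then $LL^\top+\sum_ib_ib_i^\top=I$, so $L$ is again a contraction. By (3), the sum is at most
$$3\sum_{i,j}\big(nh_{ij}^2+\|F_{ij}\|_{\rm HS}^2+\|G_{ij}\|_{\rm HS}^2\big).$$
Lemma 1 gives $\|F_{ij}\|_{\rm HS}^2\le2n\mu_{ij}^2$. From $\Xi=I$ we also get $\sum_i\|\mathcal C_i\|_{\rm HS}^2=n$ and $\mathcal O_j\mathcal O_j^\top=\sum_i(\mathcal O_j\mathcal C_i)(\mathcal O_j\mathcal C_i)^\top$. With (9),
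$$\sum_i\|G_{ij}\|_{\rm HS}^2=\sum_i\|\mathcal C_i\mathcal O_j\|_{\rm HS}^2\le n\|\mathcal O_j\|^2\le n\sum_i\rho(G_{ij})^2.$$
The last sum in (12) is thus at most $12n\underline\Gamma$. This proves the first inequality of the theorem, and Theorem 2 gives the second. ∎

## Appendix D. Proof of Theorem 4

We build a family of plants with two small parameters $\varepsilon$ and $\delta$, evaluate $\Gamma$ on it, and let first $\delta$ and then $\varepsilon$ tend to zero.

A change of input coordinates preserves $\Gamma$, $\omega$ and the probing cost. We may therefore assume that $S=3I$ and that $\Psi$ is diagonal with largest entry $\Psi_{11}$. Then $\omega=\Psi_{11}\operatorname{Tr}\Psi^{-1}$.

**The plant:** Let $Ae_l=e_{l+1}$ for $l<n$ and $Ae_n=0$. Let $B=[e_1\ 0\ \cdots\ 0]$ and $R=\operatorname{diag}(1,3,\dots,3)$. The pair $(A,B)$ is controllable. For $0<\varepsilon<1$ and $0<\delta<1/n$, put
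$$\nu_l:=\varepsilon^{4-2l}\ \ (l<n),\qquad \nu_n:=\delta^{-3/2},$$
$$\pi_1:=2,\qquad \pi_2:=1,\qquad \pi_l:=(n+1-l)\delta\ \ (3\le l\le n+1),$$
and let $\Sigma_W:=\operatorname{diag}(\nu_l)$ and $Q:=\operatorname{diag}(\pi_l-\pi_{l+1})\succ0$.

The matrix $P=\operatorname{diag}(\pi_1,\dots,\pi_n)$ satisfies $P=Q+A^\top PA$ and $B^\top PA=0$. It is therefore the stabilizing solution of the Riccati equation, and
$$K^\star=0,\qquad L=A,\qquad S=3I,\qquad C^\star=\sum_l\pi_l\nu_l\sim\delta^{-1/2}\quad(\delta\to0).$$

**The cost:** For any probing covariance $\Psi'\succ0$, equation (1) gives $\Sigma_{\Psi'}=\operatorname{diag}(v_l)$ with
$$v_l=\Psi'_{11}+\nu_1+\dots+\nu_l.$$
Here $b_1=e_1/\sqrt3$, the other $b_i$ vanish, $p_j=\pi_j\sqrt{\nu_j}\,e_j$, and $d_j=\pi_j\sqrt{\nu_j}\,e_{j-1}$ with $e_0:=0$. From (3),
$$M_{1j}=\pi_j\sqrt{\nu_j/3}\,\Big(A^{j-1}+\sum_{q=1}^{j-2}e_qe_{j-1-q}^\top\Big).$$
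In particular, $M_{11}=2\varepsilon I/\sqrt3$ and $M_{12}=A/\sqrt3$.

Entry $(q,l)$ of $M_{1j}$ contributes its square times $v_l/v_q$ to $\Gamma_L$. For $j\ge3$, the last column of $M_{1j}$ vanishes, and $\pi_j^2\nu_j=O(\delta^{1/2})$ at fixed $\varepsilon$. For $l<n$, every ratio $v_l/v_q$ is at most $(\nu_1+\dots+\nu_{n-1})/\nu_1$, which depends on neither $\delta$ nor $\Psi'$. Hence, at fixed $\varepsilon$ and uniformly in $\Psi'$,
$$3\Gamma(\Psi')=\big(1+O(\delta^{1/2})\big)\,v_1\operatorname{Tr}(\Psi'^{-1})+\sum_{l<n}\frac{v_l}{v_{l+1}}+4n\varepsilon^2+O(\delta^{1/2}). \tag{13}$$

**The given shape:** Choose $\lambda$ so that $\lambda\Psi$ has cost $\bar c\,C^\star$. Then $\lambda$ is of order $\delta^{-1/2}$. As $\delta\to0$, the first term of (13) tends to $\omega$. The ratio $v_l/v_{l+1}$ tends to one for $l\le n-2$, and to zero for $l=n-1$. Thus
$$3\Gamma(\lambda\Psi)\to\omega+n-2+4n\varepsilon^2.$$

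**The competitor:** Let $\Psi'=\operatorname{diag}(\varepsilon,\psi,\dots,\psi)$, with $\psi$ chosen to give the same cost. As $\delta\to0$ we have $\psi\to\infty$, so the first term of (13) tends to $1+\varepsilon$. Moreover, $v_1/v_2\le2\varepsilon$, $v_l/v_{l+1}=O(\varepsilon^2)$ for $2\le l\le n-2$, and $v_{n-1}/v_n\to0$. Thus
$$\lim_{\delta\to0}3\Gamma(\Psi')=1+O(\varepsilon).$$

Taking $\varepsilon$ small and then $\delta$ small gives $\Gamma(\lambda\Psi)/\Gamma(\Psi')>n-2+\omega-\epsilon$. Now divide $\Sigma_W$ and both probing covariances by $\lambda$. This divides $\Gamma$, $C^\star$ and the probing costs by $\lambda$ and leaves $S$ unchanged, which proves (a).

For (b), apply the construction to $\Psi=S^{-1}$, for which $\omega=m$. Then change the input coordinates so that $\Psi'$ becomes a multiple of the identity. The given covariance remains a multiple of the inverse input Hessian, so the resulting plant has $r_\infty>n+m-2-\epsilon$. At the budget $\bar c\,C^\star$, the ratio $r_\infty$ is a continuous function of the plant, so the inequality holds on a neighbourhood. ∎
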